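# A nearly optimal basket liquidation strategy for all risk-averse investors under linear price impact

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the liquidation of a basket $X_0$ by a fixed deadline in the Almgren-Chriss model with linear price impact, no drift, and nondegenerate covariance and impact matrices. We construct one adaptive strategy that involves no utility function. After the addition of a cash amount of order $\log|X_0|$, every risk-averse investor weakly prefers its revenues to those of a trader who knows the entire price path in advance. Liquidation costs, by comparison, are of order $|X_0|^2$. The logarithm and its explicit coefficient are optimal as $|X_0|\to\infty$, even if one competes only with adapted strategies and considers only exponential utilities. Deterministic strategies can fall short by an amount of order $|X_0|^2$, even when they are tailored to the investor.

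## 1 Introduction

An investor who must sell a large basket by a deadline has to weigh price impact against price risk. Bertsimas and Lo [4] minimized the expected cost of the sale, and Almgren and Chriss [1] added a penalty for its variance. The resulting schedules depend on a risk aversion parameter, which the investor has to supply. With linear impact, a wrong choice costs an amount of order $|X_0|^2$, a fixed fraction of the whole liquidation cost.

Schied and Schöneborn [14] proved that, under constant absolute risk aversion (CARA), these deterministic schedules remain optimal among all adapted strategies; see also [16]. For other utility functions they arrived at a Hamilton-Jacobi-Bellman equation with singular initial condition, whose solution they left open. The problem without a deadline was solved in [15, 17]. With a deadline and bounded risk aversion, Lazgham [10, 11] obtained existence and uniqueness of optimal strategies and a viscosity characterization of the value function. Adaptive strategies have also been constructed for mean-variance optimization by Almgren and Lorenz [2] and, without a deadline, for expected shortfall by Min, Moallemi, and Maglaras [12]. In each of these works the strategy is designed for a criterion that is fixed in advance.

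Our main result is that, for large orders in the linear model without drift, almost nothing is gained by knowing the criterion. One explicit strategy is optimal for all increasing concave utility functions at once, up to a cash amount of order $\log|X_0|$. No smoothness of the utility function and no bound on its risk aversion are needed, and the competitor may even have perfect foresight. We also show that the smallest achievable cash amount is asymptotic to
$$\frac{T^2}{18}\,\frac{X_0^\top\Sigma\Lambda^{-1}\Sigma X_0}{X_0^\top\Sigma X_0}\,\log|X_0|,$$
where $T$ is the deadline, and $\Sigma$ and $\Lambda$ are the positive definite covariance and temporary impact matrices. As a consequence, the value function of [14] is determined in this model, for every utility function, up to a logarithmic shift of initial wealth. Nonlinear impact and drift, which are allowed in [14], are not treated here.

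The strategy is assembled from the CARA value functions of [14]. At each moment it trades on behalf of the CARA investor whose prospects have deteriorated most. This is a version of the follow-the-leader rule of online learning [6]. Logarithmic regret over a parametric family is familiar from Rissanen [13] and Cover [7]; here the parameter describes preferences, while the law of prices is known. The link between the two is the classical interpretation of exponential utility through an adverse drift [18], and the corresponding change of measure was applied to liquidation in [16]. Perfect foresight is a standard source of bounds in stochastic control [5]. Bank, Dolinsky, and Rásonyi [3] computed the value of foresight for one given CARA investor without a liquidation constraint, and their formula does not depend on the initial position. Our lower bound uses the van Trees inequality [9].

## 2 Statement of main results

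An investor holds $X_0\in\mathbb R^d$ and chooses a progressively measurable selling rate $\xi$ with $\int_0^T|\xi_t|^2dt<\infty$. The position at time $t$ is $X_t=X_0-\int_0^t\xi_s\,ds$. We write $\xi\in\mathcal X(T,X_0)$ if $X$ is uniformly bounded and $X_T=0$. Trades take place at the prices
$$P_t=\tilde P_0+\sigma B_t+\Gamma(X_t-X_0)-\Lambda\xi_t,$$
where $B$ is a Brownian motion for the given filtration $(\mathcal F_t)$ and $\Gamma$ is symmetric. The revenues are
$$\mathcal R_T(\xi)=\int_0^T\xi_t^\top P_t\,dt=R_0-L_T,\qquad L_t:=\int_0^t\xi_s^\top\Lambda\xi_s\,ds-\int_0^tX_s^\top\sigma\,dB_s .$$
Here $R_0=X_0^\top\tilde P_0-\frac12X_0^\top\Gamma X_0$, to which any initial cash position may be added.

**Assumption 2.1** *The matrices $\Lambda$ and $\Sigma:=\sigma\sigma^\top$ are symmetric and positive definite, and $X_0\ne0$. We denote by $\chi$ an upper bound for the ratio of the largest to the smallest eigenvalue of $\Lambda^{-1}\Sigma$.*

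By a *utility function* we mean any increasing concave $u:\mathbb R\to\mathbb R$. Its value function is
$$\bar v_u(T,X_0,R_0)=\sup_{\xi\in\mathcal X(T,X_0)}\mathbb E[u(\mathcal R_T(\xi))].$$

A trader who knows the path of $B$ can maximize $\int_0^T\xi_t^\top P_t\,dt$ pathwise. With $\bar B=\frac1T\int_0^TB_t\,dt$, the maximizer is $X_0/T+\frac12\Lambda^{-1}\sigma(B_t-\bar B)$, and it earns
$$\mathcal R^\circ=R_0-\frac{X_0^\top\Lambda X_0}{T}+X_0^\top\sigma\bar B+\frac14\int_0^T\big|\Lambda^{-1/2}\sigma(B_t-\bar B)\big|^2dt .$$
Thus $\mathcal R_T(\xi)\le\mathcal R^\circ$ for every strategy $\xi$.

Our estimates involve a cash amount $K$ and a dimensionless order size $\mu$:
$$K:=T^2\,\frac{X_0^\top\Sigma\Lambda^{-1}\Sigma X_0}{X_0^\top\Sigma X_0},\qquad \mu:=\frac{\sqrt{T\,X_0^\top\Sigma X_0}}{K}.$$
When the basket is scaled up, $K$ stays fixed and $\mu$ grows linearly. For $d=1$, $\mu$ is the market power parameter of [2].

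To define the strategy, recall the minimal action for a CARA investor with risk aversion $\alpha\ge0$:
$$S_\alpha(s,X):=\min_{Y_0=X,\;Y_s=0}\int_0^s\Big(\frac\alpha2Y_t^\top\Sigma Y_t+\dot Y_t^\top\Lambda\dot Y_t\Big)dt .$$
This is an explicit quadratic form in $X$, and that investor's optimal rate is $\frac12\Lambda^{-1}\nabla_XS_\alpha(T-t,X_t)$; see [14]. We use the same rule with a risk aversion that is read off from the running loss:
$$\xi^*_t=\tfrac12\Lambda^{-1}\nabla_XS_{\hat\alpha_t}(T-t,X_t),\qquad
\hat\alpha_t=\underset{\alpha\ge0}{\operatorname{argmax}}\;\alpha\Big(L_t+S_\alpha(T-t,X_t)-S_\alpha(T,X_0)-\frac K2\Big).\tag{1}$$
Apart from the buffer $K/2$, the maximized expression is the logarithm of the factor by which the optimal expected disutility of investor $\alpha$ has grown since time $0$.

**Theorem 2.2** *Under Assumption 2.1, the rule (1) defines a unique strategy $\xi^*\in\mathcal X(T,X_0)$. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, $d$, and $\chi$, such that*
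$$r:=K\Big(\Big(\frac1{18}+\varepsilon\Big)\log(2+\mu)+C\Big)$$
*satisfies*
$$\mathbb E[u(\mathcal R_T(\xi^*)+r)]\ge\mathbb E[u(\mathcal R^\circ)]\qquad\text{for every utility function }u.$$

Applying the theorem to $u(\cdot-r)$ gives
$$\mathbb E[u(\mathcal R^\circ-r)]\le\mathbb E[u(\mathcal R_T(\xi^*))]\le\bar v_u(T,X_0,R_0)\le\mathbb E[u(\mathcal R^\circ)].$$
The outer terms involve no optimization. Since the theorem asserts second-order stochastic dominance, it also applies to every other criterion that respects this order, such as expected shortfall at any level. It does not apply to the mean-variance functional, which is not monotone.

To see that the estimate is sharp, define the price of not knowing the utility function as
$$\varrho:=\inf\big\{r\ge0:\text{ some }\xi\in\mathcal X(T,X_0)\text{ has }\mathbb E[u(\mathcal R_T(\xi)+r)]\ge\bar v_u(T,X_0,R_0)\text{ for all }u\big\}.$$

**Theorem 2.3** *Under Assumption 2.1, and uniformly over all markets and baskets with given $d$ and $\chi$,*
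$$\frac{\varrho}{K\log\mu}\longrightarrow\frac1{18}\qquad\text{as }\mu\to\infty .$$
*Moreover, there is a constant $C=C(d,\chi)$ such that, for all values of $\mu$,*
$$C^{-1}K\log(1+\mu^{4/3})\le\varrho\le CK\log(1+\mu^{4/3}).$$
*Both statements remain true if $u$ ranges only over CARA utility functions in the definition of $\varrho$.*

Note that $K\mu^{4/3}$ does not depend on $T$, so $\varrho$ stays bounded as the deadline recedes. For $\mu<1$, the upper bound is obtained by applying (1) with the earlier deadline $T\mu^{2/3}$.

Our last result shows that updating is indispensable, even for an investor whose utility function is known.

**Theorem 2.4** *Fix $T$ and a market satisfying Assumption 2.1. Let $X_0=N\bar X$ with $\bar X\neq0$, and let $u(y)=-e^{-\alpha_1y}-e^{-\alpha_2y}$ with $0<\alpha_1<\alpha_2$. There is $c>0$ such that, for all large $N$ and a suitable $R_0=R_0(N)$, every deterministic $\xi\in\mathcal X(T,X_0)$ satisfies*
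$$\mathbb E[u(\mathcal R_T(\xi)+cN^2)]<\mathbb E[u(\mathcal R_T(\xi^*))].$$

It may seem paradoxical that one strategy can serve investors whose optimal schedules are far apart. The intuition is as follows. For a large order, the expected utility of investor $\alpha$ is determined by rare paths along which prices have the drift $-\alpha\Sigma X_t$. Such a drift can be recognized within a time of order $T/\mu^2$. Different investors therefore care about nearly disjoint sets of paths, and a strategy can afford to wait and see which set it is in.

**Example 2.5 (One asset)** Let $d=1$, $\Sigma=\sigma^2$, and $\Lambda=\lambda$. Then $K=\sigma^2T^2/\lambda$ and $\mu=\lambda|X_0|/(\sigma T^{3/2})$, and we can take $\chi=1$. Put
$$\psi(\kappa,s)=\frac32\kappa\coth(\kappa s)-\frac{\kappa^2s}{2\sinh^2(\kappa s)} .$$
The rule (1) becomes $\xi^*_t=\kappa_t\coth(\kappa_t(T-t))X_t$, where $\kappa_t$ is the positive solution of
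$$\lambda X_0^2\,\psi(\kappa,T)-\lambda X_t^2\,\psi(\kappa,T-t)=L_t-K/2 .$$
If there is no positive solution, then $\xi^*_t=X_t/(T-t)$. The strategy thus starts at a constant rate and accelerates after losses. As $|X_0|\to\infty$, it attains the optimal regret $\big(\frac{\sigma^2T^2}{18\lambda}+o(1)\big)\log|X_0|$.

## 3 Proofs

We first normalize. Write $\Lambda^{-1/2}\Sigma\Lambda^{-1/2}=O\operatorname{diag}(\sigma_i^2)O^\top$ with $O$ orthogonal. Measure time in units of $T$ and cash in units of $K/2$, and replace $X$ by $(KT/2)^{-1/2}O^\top\Lambda^{1/2}X$. We choose $O$ so that the new initial position $x$ has nonnegative entries. Let $\beta=\operatorname{diag}(\beta_i)$ with $\beta_i=\sigma_i^2T^2/K$, and put $|y|_\beta^2=y^\top\beta y$. For a $d$-dimensional Brownian motion $W$ we then have
$$L_t=M_t+\int_0^t|\xi_s|^2ds,\qquad M_t=\int_0^tX_s^\top\sqrt{2\beta}\,dW_s,\qquad V_t:=\langle M\rangle_t=2\int_0^t|X_s|_\beta^2\,ds .$$
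The definition of $K$ gives
$$|\beta x|=|x|_\beta=\sqrt2\,\mu=:\omega,\qquad \chi^{-1}\le\beta_i\le\chi .\tag{2}$$
We set $n:=2+\omega$, denote risk aversion in the new units by $a$, and write $L^\circ$ for $R_0-\mathcal R^\circ$ in the new units. Constants $C$ may change from line to line. They depend only on $d$, $\chi$, and the accuracy parameters in the statement at hand.

Let $\varphi(y)=\sqrt y\coth\sqrt y$ and $h(y)=(y\varphi(y))''$. Both functions are analytic on $(-\pi^2,\infty)$.

**Lemma 3.1** *On $[0,\infty)$ the following hold.*

*(a) The function $\varphi$ is increasing and concave, with $\varphi(0)=1$, $\varphi'(0)=1/3$, and $\sqrt y\,\varphi'(y)\to1/2$ as $y\to\infty$. The map $v\mapsto\varphi(v^2)$ is $1$-Lipschitz, and $\varphi(y)-1\le y/\sqrt{9+y}$.*

*(b) The function $h$ is positive and decreasing, with $h(0)=2/3$ and $\sqrt y\,h(y)\to3/4$ as $y\to\infty$. The function $yh(y)$ is increasing.*

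**Proof:** The monotonicity of $\varphi$ and $h$, the concavity of $\varphi$, and the values at zero follow from
$$\varphi(y)=1+\sum_{j\ge1}\frac{2y}{y+\pi^2j^2},\qquad h(y)=\sum_{j\ge1}\frac{4\pi^4j^4}{(y+\pi^2j^2)^3}.$$
Put $v=\sqrt y$, $f=v\coth v$, and $g=v^2/\sinh^2v$. Then $vf'=f-g$ and $vg'=2g(1-f)$, and hence $4yh(y)=3f-5g+2fg$. This gives both limits. The inequality $f'\le1$ is equivalent to $e^{-v}\sinh v\le v$. Next,
$$v\frac{d}{dv}(3f-5g+2fg)=(3+2g)(f-g)-2g(f-1)(2f-5).$$
We have $f-g\ge f-1\ge0$. Since $f\le1+v$ and $g\le3/(3+v^2)$, we also have $2g(2f-5)\le3$. So $yh(y)$ is increasing.

Finally, $\ell=\coth v-1/v$ solves $\ell'=1-\ell^2-2\ell/v$. With $w=\sqrt{9+v^2}$, the function $\bar\ell=v/w$ satisfies $\bar\ell'\ge1-\bar\ell^2-2\bar\ell/v$, because $(2w-3)(w-3)\ge0$. Thus $J=v^2(\bar\ell-\ell)$ satisfies $J'\ge-(\bar\ell+\ell)J$ and $J(0)=0$. It follows that $\ell\le\bar\ell$, which is the last assertion of (a). $\square$

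For $a\ge0$ let
$$k_a(t)=\frac{\varphi(a\beta(1-t)^2)}{1-t},\qquad S_a=x^\top k_a(0)x .$$
The diagonal matrix $k_a$ solves $\dot k_a=k_a^2-a\beta\ge0$, and its entries lie between $(1-t)^{-1}$ and $(1-t)^{-1}+\sqrt{\chi a}$. Differentiating $X_t^\top k_a(t)X_t$ shows that, for every strategy,
$$L_t+X_t^\top k_a(t)X_t-S_a=M_t-\frac a2V_t+D^a_t,\qquad D^a_t:=\int_0^t|\xi_s-k_a(s)X_s|^2ds.\tag{3}$$
If $X_1=0$, the quadratic form on the left tends to zero as $t\uparrow1$, by the Cauchy-Schwarz inequality. The same computation identifies $X^\top k_a(t)X$ as the minimal action on $[t,1]$.

The CARA schedule is given by $\xi^a=k_aX^a$, that is,
$$X^a_{t,i}=x_i\,\frac{\sinh(\sqrt{a\beta_i}(1-t))}{\sinh\sqrt{a\beta_i}} .$$
For a strategy with $X_1=0$, put $\delta=X-X^a$. Then $\xi-k_aX=-\dot\delta-k_a\delta$, and integration by parts gives
$$D_1^a=\int_0^1\big(|\dot\delta_t|^2+a|\delta_t|_\beta^2\big)dt.\tag{4}$$

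The total loss $L^a$ of the CARA schedule is Gaussian with variance $s_a^2\le\omega^2$, and $S_a=\mathbb E[L^a]+as_a^2/2$. Let $\mathbb P_a$ be the probability measure with density $e^{a(L^a-S_a)}$. Under $\mathbb P_a$, the process $W^a_t=W_t-a\int_0^t\sqrt{2\beta}X^a_s\,ds$ is a Brownian motion. Since $\ddot X^a=a\beta X^a$, every path starting at $x$ satisfies
$$L_1-L^a=\int_0^1\delta_t^\top\sqrt{2\beta}\,dW^a_t+\int_0^1|\dot\delta_t|^2dt-2\delta_1^\top\xi^a_1,\tag{5}$$
whether or not $X_1=0$. For anticipating paths, stochastic integrals are defined through integration by parts.

We will compare losses by means of the expected shortfall
$$\mathrm{ES}_p(Y)=\min_{m\in\mathbb R}\big\{m+p^{-1}\mathbb E[(Y-m)^+]\big\},\qquad 0<p<1 .$$
Clearly $\mathrm{ES}_p(Y)\ge\mathbb E[Y\mid E]$ whenever $\mathbb P[E]=p$. For integrable $Y$ and $Y'$, we have $\mathrm{ES}_p(Y)\le\mathrm{ES}_p(Y')$ for all $p$ if and only if $\mathbb E[u(-Y)]\ge\mathbb E[u(-Y')]$ for all utility functions $u$; see [8, Sections 2.4 and 4.4].

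To each level $p$ we attach a CARA investor. Let $z$ be the upper $p$-quantile of the standard normal law, and let $c=e^{-z^2/2}/(p\sqrt{2\pi})$. The continuous function $a\mapsto as_a$ vanishes at zero. It tends to infinity, because $s_a^2$ is of order $a^{-1/2}$ for large $a$. We may therefore choose $a=a(p)>0$ with $as_a=c$. Put
$$Z=(L^a-\mathbb E[L^a])/s_a,\qquad m=\mathbb E[L^a]+s_az .$$
Then $c=\mathbb E[Z\mid Z\ge z]$ and
$$\mathrm{ES}_p(L^a)=\mathbb E[L^a\mid Z\ge z]=m+p^{-1}\mathbb E[(L^a-m)^+].$$
Moreover,
$$e^{a(S_a-m)}=e^{c^2/2-cz}\le C(1+c)p\le C(1+a\omega)p.\tag{6}$$
Indeed, $e^{c^2/2-cz}/((1+c)p)$ is continuous in $z$, with limits $1$ at $-\infty$ and $\sqrt{2\pi}$ at $+\infty$.

**Lemma 3.2** *Let $a=a(p)$. Then*
$$\mathrm{ES}_p(L^\circ)\ge\mathrm{ES}_p(L^a)-\operatorname{tr}\beta/12 .$$
*For any strategy on $[0,1]$ with integrable loss, not necessarily satisfying $X_1=0$,*
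$$\mathrm{ES}_p(L_1)\ge\mathrm{ES}_p(L^a)-\operatorname{tr}\beta/4-|x|^2 .$$

**Proof:** By (5),
$$L_1-L^a=\int_0^1\Big(|\dot\delta_t|^2+\dot\delta_t^\top\big(\sqrt{2\beta}(W^a_1-W^a_t)-2\xi^a_1\big)\Big)dt\ge-\frac14\int_0^1\big|\sqrt{2\beta}(W^a_1-W^a_t)-2\xi^a_1\big|^2dt .$$
If $\delta_1=0$, any vector independent of $t$ can be added to the coefficient of $\dot\delta_t$. Hence
$$L^\circ-L^a\ge-\frac12\int_0^1|W^a_t-\bar W^a|_\beta^2\,dt,$$
where the bar denotes the time average.

Let $e_t=\sqrt{2\beta}X^a_t/s_a$. Then $W_t=Z\int_0^te_s\,ds+W_t^\perp$ with $W^\perp$ independent of $Z$, and $W^a_t=(Z-c)\int_0^te_s\,ds+W^\perp_t$. Given $Z\ge z$, the variable $Z-c$ has mean zero and variance $1-c(c-z)\le1$. So $W^a$ is conditionally centered, and its conditional covariance is dominated by that of Brownian motion.

For a scalar Brownian motion $w$ we have $\mathbb E\int_0^1(w_t-\bar w)^2dt=1/6$ and $\mathbb E\int_0^1(w_1-w_t)^2dt=1/2$. Since $|\xi^a_1|\le|x|$, both assertions follow by taking expectations conditional on $Z\ge z$. $\square$

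In the new units, (1) reads $\xi^*_t=k_{\hat a_t}(t)X_t$, where $\hat a_t$ attains
$$F_t:=\max_{a\ge0}\big\{a(L_t-1)-G(t,X_t,a)\big\},\qquad G(t,X,a):=a\big(S_a-X^\top k_a(t)X\big).$$
From here through Lemma 3.7, the processes $X,L,M,V,D^a$ belong to this strategy. Define
$$I_t(a)=\partial_a^2G(t,X_t,a),\qquad U_t=x^\top\beta(x-X_t),\qquad C_0=\sup_{a\ge0}\frac1{h(\chi a)\varphi(a/\chi)} .$$
By Lemma 3.1, $C_0$ is finite. Let $\tau$ be the first time at which $\int_0^t(1-s)x^\top\sqrt{2\beta}\,dW_s$ reaches $1$, with $\tau=1$ if this does not happen.

**Lemma 3.3** *The rule (1) has a unique solution, and this solution is admissible. It satisfies*
$$F_t=\int_0^t\hat a_s\,dM_s-\frac12\int_0^t\hat a_s^2\,dV_s+A_t,\qquad A_t:=\int_0^t\frac{\mathbf 1_{\{\hat a_s>0\}}}{2I_s(\hat a_s)}\,dV_s.\tag{7}$$
*We have $F=A=0$ on $[0,\tau]$. After $\tau$,*
$$dA_t\le C_0\frac{dU_t}{U_t}\qquad\text{and}\qquad dA_t\le\frac{dV_t}{h(\chi\hat a_t)V_t}.\tag{8}$$
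*In particular, $A_1\le C_0\log(1/\tau)$.*

**Proof:** For any nonnegative process $\hat a$, the ratios $X_{t,i}/(1-t)$ are nonnegative and nonincreasing. Thus $0\le X_{t,i}\le(1-t)x_i$ and $t\omega^2\le U_t\le\omega^2$. In this region, Lemma 3.1(b) gives
$$\begin{aligned}I_t(a)&=\sum_i\beta_i\Big(x_i^2h(a\beta_i)-X_{t,i}^2(1-t)h\big(a\beta_i(1-t)^2\big)\Big)\\&\ge\sum_i\beta_i\Big(x_i^2-\frac{X_{t,i}^2}{1-t}\Big)h(a\beta_i)\ \ge\ U_t\,h(\chi a).\end{aligned}\tag{9}$$
For $t>0$, the function $G$ is therefore strictly convex in $a$, and $\partial_aG\to\infty$ as $a\to\infty$.

Let $Y_t=L_t-\partial_aG(t,X_t,0)$. By (3), $Y=M+D^0$. The maximizer $\hat a_t$ is unique and vanishes exactly when $Y_t\le1$. By the implicit function theorem, $\hat a_t$ and $F_t$ are smooth functions of $(t,X_t,y)$ for $0<t<1$ and $y\ge0$, evaluated at $y=(Y_t-1)^+$. Consequently $X_t=(1-t)x$ up to the time $\tau>0$. From then on, $(X,L)$ solves a stochastic differential equation with locally Lipschitz coefficients. It has a unique strong solution up to a lifetime $\zeta\le1$.

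Now apply the Itô-Tanaka formula to $F$. Its first two derivatives in $y$ are $\hat a_t$ and $1/I_t(\hat a_t)$. The first vanishes at $y=0$, so there is no local time term. By the envelope theorem, the first-order terms are those obtained by freezing $a=\hat a_t$. By (3), they equal
$$\hat a_t\Big(dM_t-\frac{\hat a_t}2\,dV_t+|\xi^*_t-k_{\hat a_t}X_t|^2dt\Big).$$
The last term is zero, which proves (7) on $[0,\zeta)$.

Next, $dU_t=x^\top\beta k_{\hat a_t}X_t\,dt\ge\frac12\varphi(\hat a_t/\chi)\,dV_t$, and in particular $U\ge V/2$. Together with (9), this proves (8). As $U_\tau=\tau\omega^2$, we obtain $A_t\le C_0\log(1/\tau)$.

By (7), $e^{F-A}$ is a positive local martingale on $[0,\zeta)$, so almost every path of $F$ is bounded. On the other hand, for $t\ge\tau$,
$$F_t=\int_0^{\hat a_t}bI_t(b)\,db\ge\tau\omega^2\int_0^{\hat a_t}b\,h(\chi b)\,db .$$
Hence almost every path of $\hat a$ is bounded, and the same is then true of $\xi^*$ and $L$. It follows that $\zeta=1$, that $X_1=0$, and that (7) extends continuously to $t=1$. $\square$

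Put $a^*=9(2C_0+1)$. For $a\in[0,a^*]$, let $\mathbb Q_a$ have the density $\exp(aM_1-a^2V_1/2)$. This is a probability measure because $V$ is bounded, and we denote its expectation by $\mathbb E_a$. We write $D=D^a$ and
$$H_t=\int_0^t(\hat a_s-a)^2\,dV_s .$$

**Lemma 3.4** *For all $a,b\ge0$,*
$$|(k_b(t)-k_a(t))X_t|^2\le\frac{(b-a)^2\,|X_t|_\beta^2}{a+9(1-t)^{-2}}\qquad\text{and}\qquad|\beta X_t|\le|X_t|_\beta.\tag{10}$$
*For $a\le a^*$, each moment of $(n^2\tau)^{-1}$ under $\mathbb Q_a$ is bounded uniformly in $a$ and $x$. For such $a$ and $0<\eta\le1$,*
$$\mathbb E_a\Big[\exp\Big(\frac{\eta(1-\eta)}2H_1+\eta aD_1-\eta A_1\Big)\Big]\le e^{\eta a},\tag{11}$$
$$\mathbb E_a[e^{H_1/16}]\le Cn^{C_0},\qquad \mathbb E[e^{F_1}]\le Cn^{2C_0}.\tag{12}$$

**Proof:** We have $X_{t,i}=x_i\rho_t(\beta_i)$, where
$$\rho_t(y)=\exp\Big(-\int_0^t\frac{\varphi(\hat a_sy(1-s)^2)}{1-s}\,ds\Big)$$
is nonincreasing in $y$. Therefore, by (2),
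$$\sum_i\beta_i(\beta_i-1)X_{t,i}^2\le\rho_t(1)^2\sum_i\beta_i(\beta_i-1)x_i^2=0 .$$
This is the second part of (10).

Let $q=9(1-t)^{-2}$. The function $y\mapsto\varphi(y(1-t)^2)/(1-t)$ is increasing and concave. Its difference quotient between $y$ and any other point of $[0,\infty)$ is thus at most the one between $0$ and $y$. By Lemma 3.1(a), the latter is at most $(y+q)^{-1/2}$. Hence
$$|(k_b-k_a)X_t|^2\le(b-a)^2\sum_i\beta_iX_{t,i}^2\,\frac{\beta_i}{a\beta_i+q}.$$
The function $y/(ay+q)$ is increasing and concave, and the mean of the $\beta_i$ under the weights $\beta_iX_{t,i}^2$ is at most one. Jensen's inequality completes the proof of (10).

Let $0<y\le1/(4+4a^*)$. Up to time $y/n^2$ we have $V\le2y$ and $aV\le1/2$. If $\tau\le y/n^2$, the $\mathbb Q_a$-martingale $M-aV$ must reach $1/2$ by that time. The exponential martingale inequality gives $\mathbb Q_a[n^2\tau\le y]\le e^{-1/(16y)}$, which proves the moment bounds.

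The definition of $F$ and (3) give $F_t\ge aM_t-a^2V_t/2+aD_t-a$. Consider the $\mathbb Q_a$-local martingale $\Upsilon_t=\int_0^t(\hat a_s-a)(dM_s-a\,dV_s)$, whose quadratic variation is $H$. By (7), the preceding inequality says that
$$\Upsilon_t\ge\tfrac12H_t+aD_t-A_t-a .$$
Inserting this into $\mathbb E_a[e^{\eta\Upsilon_1-\eta^2H_1/2}]\le1$ proves (11).

The first bound in (12) follows from (11) with $\eta=1/2$, the Cauchy-Schwarz inequality, and $e^{A_1}\le\tau^{-C_0}$. For the second, note that $\mathbb E[e^{F_1-A_1}\mid\mathcal F_\tau]\le1$. Hence $\mathbb E[e^{F_1}]\le\mathbb E[\tau^{-C_0}]$, and $\mathbb P=\mathbb Q_0$. $\square$

We record two consequences of (10):
$$D_1\le\frac{H_1}{2(9+a)},\qquad D_1-D_t\le\frac{(1-t)^2}{18}H_1.\tag{13}$$
The next lemma provides the exact coefficient of the logarithm.

**Lemma 3.5** *For each $\varepsilon>0$ and all $a\le a^*$, almost surely,*
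$$A_1\le\Big(\frac{9+a}9+\varepsilon\Big)\log n+\varepsilon H_1+C_0\log^+\frac1{n^2\tau}+C .$$

**Proof:** The argument is pathwise. Fix a small $\gamma\in(0,1)$ and let $V^*=(1+H_1)/\gamma^2$. We split $[\tau,1]$ into three sets.

*Times with $V_t\le V^*$.* Both $1-s$ and $|X_s|_\beta^2/(1-s)$ are nonincreasing in $s$. Chebyshev's integral inequality thus gives $\int_0^t(1-s)^{-1}dV_s\le2V_t$. Using $\sqrt{\hat a_s}\le C(1+|\hat a_s-a|)$, we get
$$U_t\le\omega^2-|X_t|_\beta^2\le\int_0^t\Big(\frac1{1-s}+\sqrt{\chi\hat a_s}\Big)dV_s\le C\big(V_t+\sqrt{V_tH_1}\big)\le CV^* .$$
Since also $U_t\le\omega^2$ and $V^*\ge1$, we have $U_t/U_\tau\le CV^*/(n^2\tau)$. By (8), these times contribute at most
$$C_0\log^+\frac{CV^*}{n^2\tau}\le C_0\log^+\frac1{n^2\tau}+\varepsilon H_1+C .$$

*Times with $V_t>V^*$ and $|\hat a_t-a|>\gamma$.* Here $1/h(\chi\hat a_t)\le C(1+\sqrt{\hat a_t})\le C(\hat a_t-a)^2$. By (8), the contribution is at most $CH_1/V^*\le C$.

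*Times with $V_t>V^*$ and $|\hat a_t-a|\le\gamma$.* Multiply (3) by the risk aversion parameter and differentiate twice. This gives, for every $b\ge0$,
$$I_t(b)=V_t-2b\int_0^t|\partial_bk_bX_s|^2ds+2\int_0^t(\xi^*_s-k_bX_s)^\top\partial_b^2(bk_b)X_s\,ds .$$
By (10) and $h\le2/3$, we have $|\partial_bk_bX_s|^2\le|X_s|^2_\beta/(9+b)$ and $|\partial_b^2(bk_b)X_s|\le\frac23|X_s|_\beta$. Consequently,
$$I_t(b)\ge\frac9{9+b}V_t-\sqrt{V_tD^b_t}.$$
Again by (10), $\sqrt{D^b_t}\le\sqrt{D^a_t}+|b-a|\sqrt{V_t/18}$, while $D^a_t\le H_1/18\le\gamma^2V_t/18$. Taking $b=\hat a_t$ yields
$$I_t(\hat a_t)\ge\Big(\frac9{9+a}-\gamma\Big)V_t .$$
As $V^*\ge1$ and $V_1\le n^2$, these times contribute at most $(\frac9{9+a}-\gamma)^{-1}\log n$. It remains to choose $\gamma$ small enough. $\square$

We now compare $\xi^*$ with the CARA schedule. Let $\delta=X-X^a$ and
$$N_t=\int_0^t\delta_s^\top\sqrt{2\beta}\,\big(dW_s-a\sqrt{2\beta}X_s\,ds\big),\qquad \Delta_t=N_t+\frac a2\langle N\rangle_t+D_t .$$
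The process $N$ is a $\mathbb Q_a$-martingale, and $\Delta_1=L_1-L^a$ by (4) and (5). Dividing the two Girsanov densities gives $d\mathbb Q_a/d\mathbb P_a=\exp(aN_t+a^2\langle N\rangle_t/2)$ on $\mathcal F_t$. In other words,
$$e^{a\Delta_t}\,d\mathbb P_a=e^{aD_t}\,d\mathbb Q_a\qquad\text{on }\mathcal F_t.\tag{14}$$
Since $\delta_1=0$, (4) also gives
$$\langle N\rangle_1-\langle N\rangle_t\le2\chi(1-t)^2D_1.\tag{15}$$

**Lemma 3.6** *For each $\varepsilon>0$ there are $\theta,t_0\in(0,1)$, depending only on $\varepsilon$, $d$, and $\chi$, such that for all $a\le a^*$ and $t\le1$,*
$$\big\|e^{\theta\Delta_t+aD_t}\big\|_{L^{1+\theta}(\mathbb Q_a)}\le Cn^{(a+\theta)(1/9+2\varepsilon)},\tag{16}$$
$$\mathbb Q_a\big[\Delta_1-\Delta_{t_0}>\varepsilon\log n\big]\le Cn^{-(1+\theta)/\theta}.\tag{17}$$

**Proof:** We first show that, for some $\theta_0>0$,
$$\mathbb E_a[e^{bD_1}]\le Cn^{b(1/9+\varepsilon)}\qquad\text{for }0\le b\le a+\theta_0.\tag{18}$$
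For small $\gamma>0$, take $\eta=(a+\gamma)/(9+a)$ in (11). Insert Lemma 3.5 with $\gamma^2$ in place of $\varepsilon$, and then use $H_1\ge2(9+a)D_1$. With $\Xi=\max\{1,(n^2\tau)^{-C_0}\}$, the result is
$$\mathbb E_a[e^{b_1D_1}/\Xi]\le Cn^{(a+\gamma)(1/9+\gamma^2)},\qquad b_1=(a+\gamma)\Big(1-\frac\gamma{9+a}-2\gamma^2\Big).$$
All moments of $\Xi$ are bounded by Lemma 3.4. For $b_0=(1-\gamma^2)b_1$, Hölder's inequality therefore gives
$$\mathbb E_a[e^{b_0D_1}]\le Cn^{b_0(1/9+O(\gamma))}.$$
Uniformly in $a\le a^*$, we have $b_0=a+9\gamma/(9+a)+O(\gamma^2)$. Fixing $\gamma$ small and applying Jensen's inequality proves (18).

Now let $q=1+\theta$. By (15) with $t=0$,
$$q(\theta\Delta_t+aD_t)\le\sqrt\theta\Big(q\sqrt\theta N_t-\frac{q^2\theta}2\langle N\rangle_t\Big)+(1-\sqrt\theta)\,bD_1,$$
where $(1-\sqrt\theta)b=q(a+\theta+\chi a\theta)+\chi q^2\theta^{3/2}$. By Hölder's inequality, the exponential of the right-hand side has expectation at most $\mathbb E_a[e^{bD_1}]^{1-\sqrt\theta}$. Moreover, $b=(a+\theta)(1+O(\sqrt\theta))$ uniformly in $a$. For small $\theta$, (16) thus follows from (18).

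Finally, let $y\ge1$. The Cauchy-Schwarz inequality, (13), and (15) give
$$\mathbb E_a[e^{y(\Delta_1-\Delta_t)}]\le\mathbb E_a\big[e^{Cy^2(1-t)^2H_1}\big]^{1/2},$$
with $C$ independent of $y$ and $t$. Choose $y$ with $\varepsilon y\ge C_0+(1+\theta)/\theta$, and then $t_0$ with $Cy^2(1-t_0)^2\le1/16$. Now (17) follows from (12) and Markov's inequality. $\square$

**Lemma 3.7** *For each $\varepsilon>0$, all $p\in(0,1)$, and $a=a(p)$,*
$$\mathrm{ES}_p(L_1)\le\mathrm{ES}_p(L^a)+(1/9+3\varepsilon)\log n+C .$$

**Proof:** Let $r=1+(1/9+3\varepsilon)\log n$. It suffices to show that
$$\mathbb E[(L_1-m-r)^+]\le\mathbb E[(L^a-m)^+]+Cp.\tag{19}$$

Suppose first that $a>a^*$. We use $y^+\le e^{ay}/a$ and $a(L_1-S_a-1)\le F_1$. By (6) and (12),
$$\mathbb E[(L_1-m-r)^+]\le\frac{e^{a(S_a-m)}}a\,e^{-a(r-1)}\,\mathbb E[e^{F_1}]\le Cp\,n^{1+2C_0-a/9}\le Cp .$$

Now let $a\le a^*$, and take $\theta$ and $t_0$ from Lemma 3.6. Since $L_1=L^a+\Delta_1$,
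$$(L_1-m-r)^+-(L^a-m)^+\le\theta^{-1}e^{\theta(\Delta_1-r)}\mathbf 1_{\{L_1>m+r\}}=:J .$$
Let $E=\{\Delta_1-\Delta_{t_0}>\varepsilon\log n\}$. On $E$ we bound the indicator by $e^{a(L_1-m-r)}$. By (14), Hölder's inequality, (6), and Lemma 3.6,
$$\mathbb E[J;E]\le\theta^{-1}e^{a(S_a-m)}e^{-(a+\theta)r}\,\mathbb E_a[e^{\theta\Delta_1+aD_1};E]\le C\,\frac{(1+a\omega)p}{n}\le Cp .$$

Put $r'=r-\varepsilon\log n$. On the complement of $E$,
$$J\le\theta^{-1}e^{\theta(\Delta_{t_0}-r')}\mathbf 1_{\{L^a>m+r'-\Delta_{t_0}\}} .$$
Given $\mathcal F_{t_0}$, the loss $L^a$ is Gaussian with variance $2\int_{t_0}^1|X^a_s|^2_\beta\,ds\ge\omega^2/C$. A Gaussian variable $Y$ with variance $v$ satisfies
$$\mathbb P[Y>y]\le\min\Big\{1,\frac1{a\sqrt{2\pi v}}\Big\}\,\mathbb E[e^{a(Y-y)}],$$
because its density after tilting by $e^{aY}$ is still bounded by $(2\pi v)^{-1/2}$. We apply this conditionally on $\mathcal F_{t_0}$, and then use (14), (6), and (16):
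$$\mathbb E[J;E^c]\le\frac C{1+a\omega}\,e^{a(S_a-m)}e^{-(a+\theta)r'}\,\mathbb E_a[e^{\theta\Delta_{t_0}+aD_{t_0}}]\le Cp .$$
This proves (19). $\square$

**Proof of Theorem 2.2:** Existence, uniqueness, and admissibility were proved in Lemma 3.3. The loss $L_1$ is integrable, by (12) and because $L_1\ge M_1$. Lemmas 3.2 and 3.7, together with $\operatorname{tr}\beta\le d\chi$, give
$$\mathrm{ES}_p\big(L_1-(1/9+3\varepsilon)\log n-C\big)\le\mathrm{ES}_p(L^\circ)\qquad\text{for all }p\in(0,1).$$
This implies the corresponding inequality between expected utilities. The theorem follows, since the unit of cash is $K/2$, $n\le\sqrt2(2+\mu)$, and $\varepsilon$ is arbitrary. $\square$

**Proof of Theorem 2.3:** Theorem 2.2 gives $\limsup\varrho/(K\log\mu)\le1/18$, as well as the upper bound for $\mu\ge1$.

For $\mu<1$, let $T'=T\mu^{2/3}$. The parameters for this deadline are $\mu'=1$ and $K'=K\mu^{4/3}$. Normalize with respect to $T'$, so that $|x|^2\le2\chi$. Consider any strategy with the original deadline. We may assume that its total loss is integrable, since otherwise its expected utility is $-\infty$ for every nonconstant $u$. The conditional expectation of its total loss given $\mathcal F_1$ is at least its loss up to time $1$. By Jensen's inequality and the second part of Lemma 3.2, its total loss has expected shortfall at least $\mathrm{ES}_p(L^{a(p)})-C$ for every $p$. Lemma 3.7, applied with the deadline $T'$, now gives $\varrho\le CK'$, as required.

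We turn to the lower bounds, and normalize with respect to $T$ again. Suppose that some admissible $\xi$, together with the cash amount $r$, is at least as good as $\xi^a$ for the CARA investor $a$, for every $a>0$. By Jensen's inequality and (5),
$$r\ge\frac1a\log\mathbb E[e^{a(L_1-S_a)}]=\frac1a\log\mathbb E_{\mathbb P_a}[e^{a(L_1-L^a)}]\ge\int_0^1\mathbb E_{\mathbb P_a}\big[|\xi_t-\xi^a_t|^2\big]dt.\tag{20}$$
Thus $\xi_t$ must be a good estimator of $\xi^a_t$ in the smooth Gaussian shift experiment given by the measures $\mathbb P_a$ on $\mathcal F_t$.

We use the van Trees inequality [9] in the following form. Let $\mathcal I(a)$ be the Fisher information of this experiment, let $\nu$ be a smooth probability density on $[0,b]$ vanishing at both ends, and let $f\in C^1[0,b]$. Then every estimator $\hat f$ satisfies
$$\int_0^b\mathbb E_{\mathbb P_a}[(\hat f-f(a))^2]\,\nu(a)\,da\ge\frac{\big(\int f'\nu\,da\big)^2}{\int\mathcal I\nu\,da+\int(\nu')^2/\nu\,da}.$$
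We take $\nu(a)=\frac2b\sin^2(\pi a/b)$, for which the last integral equals $4\pi^2/b^2$.

With $y=a\beta_i$, direct differentiation gives
$$\partial_a(aX^a_{t,i})=X^a_{t,i}\Big(1-\frac{\varphi(y)-\varphi(y(1-t)^2)}2\Big).$$
Here $X^a_{t,i}\le x_ie^{-t\sqrt y}$, and $0\le\varphi(y)-\varphi(y(1-t)^2)\le t\sqrt y$ by Lemma 3.1(a). Hence $|\partial_a(aX^a_{t,i})|\le x_i$. The Fisher information at time $t$ therefore satisfies
$$\mathcal I(a)=2\int_0^t|\partial_a(aX^a_s)|^2_\beta\,ds\le2\omega^2t .$$
Furthermore, $\xi^a_{t,i}=x_i\varphi(a\beta_i)-\beta_i\int_0^taX^a_{s,i}\,ds$. With $g=\varphi'(\chi b)$, this gives
$$\partial_a\xi^a_{t,i}\ge\beta_ix_i(g-t)\qquad\text{for }a\le b .$$

Average (20) over $\nu$, apply the van Trees inequality to each coordinate for $t<g$, and use $|\beta x|=\omega$. For every $b>0$ and $\eta\in(0,1)$ we obtain
$$r\ge\int_0^g\frac{\omega^2(g-t)^2}{2\omega^2t+4\pi^2/b^2}\,dt\ge\frac{(1-\eta)^2g^2}2\log\Big(1+\frac{\eta g\,\omega^2b^2}{2\pi^2}\Big).\tag{21}$$
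Divide by $\log\omega$ and let $\omega\to\infty$. Then let $b$ and $\eta$ tend to zero, so that $g\to1/3$. The resulting lower bound is $1/9$ in units of $K/2$, which proves the first assertion.

For the second assertion, take $\eta=1/2$ and $b=\max\{1,\omega^{-4/3}\}$. Then $g\ge C^{-1}b^{-1/2}$ by Lemma 3.1(a), and (21) gives $r\ge C^{-1}\log(1+\omega^{4/3})$. Both lower bounds have used only CARA utility functions. $\square$

**Proof of Theorem 2.4:** The normalized risk aversions $a_j=\alpha_jK/2$ do not depend on $N$, and $x$ is proportional to $N$. Choose $R_0$ such that, in normalized units,
$$a_1(S_{a_1}-R_0)=a_2(S_{a_2}-R_0)=:\ell .$$
For $\xi^*$ we have $a_j(L_1-S_{a_j}-1)\le F_1$. By (12),
$$-\mathbb E[u(\mathcal R_T(\xi^*))]\le Ce^\ell(e^{a_1}+e^{a_2})\,n^{2C_0}.$$
For a deterministic $\xi$ with additional cash $r$, (3) shows that the expected disutility equals
$$e^\ell\sum_{j=1,2}e^{a_j(D^{a_j}_1-r)} .$$
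By (4) and the triangle inequality,
$$\max_jD^{a_j}_1\ge\frac14\int_0^1|\xi^{a_1}_t-\xi^{a_2}_t|^2dt=2c'N^2$$
for some $c'>0$ that does not depend on $N$ or $\xi$. With $r=c'N^2$, the expected disutility is thus at least $\exp(\ell+a_1c'N^2)$. For large $N$, this exceeds the bound for $\xi^*$. The theorem follows with $c=c'K/2$. $\square$

## References

[1] Almgren, R., Chriss, N. *Optimal execution of portfolio transactions.* J. Risk 3, 5-39 (2001).

[2] Almgren, R., Lorenz, J. *Adaptive arrival price.* In: Algorithmic Trading III, Institutional Investor Journals (2007).

[3] Bank, P., Dolinsky, Y., Rásonyi, M. *What if we knew what the future brings? Optimal investment for a frontrunner with price impact.* arXiv:2108.04291.

[4] Bertsimas, D., Lo, A. *Optimal control of execution costs.* J. Financial Markets 1, 1-50 (1998).

[5] Brown, D., Smith, J., Sun, P. *Information relaxations and duality in stochastic dynamic programs.* Operations Research 58, 785-801 (2010).

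[6] Cesa-Bianchi, N., Lugosi, G. *Prediction, learning, and games.* Cambridge University Press (2006).

[7] Cover, T. *Universal portfolios.* Mathematical Finance 1, 1-29 (1991).

[8] Föllmer, H., Schied, A. *Stochastic finance: an introduction in discrete time.* Second edition. Berlin: de Gruyter (2004).

[9] Gill, R., Levit, B. *Applications of the van Trees inequality: a Bayesian Cramér-Rao bound.* Bernoulli 1, 59-79 (1995).

[10] Lazgham, M. *Regularity properties in a state-constrained expected utility maximization problem.* arXiv:1510.03079.

[11] Lazgham, M. *Viscosity properties with singularities in a state-constrained expected utility maximization problem.* arXiv:1510.03584.

[12] Min, S., Moallemi, C., Maglaras, C. *Risk-sensitive optimal execution via a conditional value-at-risk objective.* arXiv:2201.11962.

[13] Rissanen, J. *Universal coding, information, prediction, and estimation.* IEEE Trans. Information Theory 30, 629-636 (1984).

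[14] Schied, A., Schöneborn, T. *Optimal basket liquidation with finite time horizon for CARA investors.* Preprint (2008).

[15] Schied, A., Schöneborn, T. *Risk aversion and the dynamics of optimal liquidation strategies in illiquid markets.* Finance and Stochastics 13, 181-204 (2009).

[16] Schied, A., Schöneborn, T., Tehranchi, M. *Optimal basket liquidation for CARA investors is deterministic.* Applied Mathematical Finance 17, 471-489 (2010).

[17] Schöneborn, T. *Adaptive basket liquidation.* Finance and Stochastics 20, 455-493 (2016).

[18] Whittle, P. *Risk-sensitive optimal control.* Chichester: Wiley (1990).
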